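# Optimal distribution-free tests of independence against hidden smooth curves, and the cost of using ranks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Replacing observations by their ranks makes a test of independence distribution-free. We determine what this costs when the dependence is carried by an unknown smooth curve. Suppose that, among $N$ otherwise uniform points in the unit square, about $k=o(N)$ lie within distance $\sigma\to0$ of a curve with Hölder smoothness $s>1$ and slope bounded away from zero. Up to constant factors, the minimax detection threshold for $k$ is $\max\{(N\sigma^{1-1/s})^{1/2},N^{1/(s+1)}\}$ for tests on the data. For rank tests it is the maximum of this quantity and $N^{s/(4s-2)}$. Thus ranks lose at most a constant factor when $s\le2$, and they lose a power of $N$ for noiseless curves when $s>2$. The rank threshold also binds every other test if the marginals undergo unknown monotone transformations. We attain it with one penalized maximization statistic over curved cells, which adapts to $k$, to $\sigma$, and to all $s$ up to a chosen bound. The test is distribution-free, computable in polynomial time, and consistent against every dependent distribution with continuous marginals.

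**Keywords:** Bivariate distribution; Detection boundary; Nonparametric test; Rank test; Statistical independence.

## 1 Introduction

We observe $N$ independent copies of a pair of univariate random variables $(X,Y)$ with continuous marginals, and wish to test whether $X$ and $Y$ are independent. Modern tests are meant to find relationships of unknown shape. They are usually compared on points scattered around parabolas, sine waves, circles and spirals, as in Reshef et al. (2011) and Heller, Heller, Kaufman, Brill and Gorfine (2016).

Heller et al. (2016) argue for tests that use only the ranks, because one null table then serves millions of pairs of variables. Their simulations show that ranking can reduce the power of the tests of Székely et al. (2007) and Heller et al. (2013), most visibly on a spiral. This raises two questions. How faint a curved relationship can a distribution-free test detect? And is the loss from ranking a defect of particular statistics, or is it unavoidable?

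We answer both questions, up to constants, for relationships in which a vanishing fraction of the sample follows an unknown smooth curve and the rest is independent.

### 1.1 Review of distribution-free tests of independence

The tests of Hoeffding (1948) and Blum et al. (1961) aggregate scores over $2\times2$ partitions of the ranked sample. Heller et al. (2016) aggregate over all $m\times m$ partitions, by summation or maximization, and regularize over $m$. They prove consistency and give polynomial-time algorithms for the sums. Later work treats the local power of rank correlations (Shi et al., 2022), and minimax rates of permutation tests against smooth densities (Berrett et al., 2021; Kim et al., 2022). These rate results do not cover mass concentrated on a curve.

Replacing $k$ observations moves the empirical copula by $O(k/N)$. Hence the limit of the empirical copula process, on which the classical tests rest, is unchanged when $k=o(\sqrt N)$. A rough calculation suggests that a finer table does not help. In an $m\times m$ table, $k$ points spread along a curve add about $k^2m/N$ to Pearson's statistic, whose null standard deviation is about $m$. All thresholds in the present paper are $o(\sqrt N)$.

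### 1.2 Review of the detection of hidden curves

Arias-Castro, Donoho and Huo (2006) detect a noiseless curve with $1<s\le2$ in a known uniform background from order $N^{1/(s+1)}$ points. They identify this order as the threshold through the number of null points that such a curve can be made to visit (Arias-Castro et al., 2005). They leave noisy curves for future work. Arias-Castro, Efros and Levi (2010) extend their chains of strips to polynomial pieces. This work uses the coordinates of the points, not their ranks.

For rank tests, the closest work is Arias-Castro, Huang and Verzelen (2020). There the dependent points lie near the diagonal, so the curve is known. Their rank test attains the parametric detection boundary when $k=N^b$ with $1/4<b<1/2$. In a different problem, scanning for a region of elevated values, ranking costs only a constant factor (Arias-Castro et al., 2018). We know of no earlier determination of the threshold of rank tests for an unknown smooth curve.

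### 1.3 Overview of this paper

Section 2 defines the statistics and states the results. For noiseless curves with slope bounded away from zero, the required order of $k$ is as follows.

| Unknown curve | Best test on the data | Best rank test |
|---|---|---|
| Hölder, $1<s\le2$ | $N^{1/(s+1)}$ | $N^{1/(s+1)}$ |
| Hölder, $s>2$ | $N^{1/(s+1)}$ | $N^{s/(4s-2)}$ |
| Polynomial of bounded degree | any $k\to\infty$ | $(N\log N)^{1/4}$ |

The rate $N^{1/(s+1)}$ on the data comes from the work reviewed above. Our contributions are the last column, the dependence on the noise level, and lower bounds in total variation for every $s>1$. Section 3 gives the algorithm, and Section 4 discusses limitations. The proofs are in the appendices.

## 2 The proposed statistics

Order the observations by $X$, and let $\pi(a)$ be the $Y$-rank of the observation with $X$-rank $a$. Under independence, $\pi$ is a uniform permutation, independent of the order statistics. A *rank test* is a possibly randomized function of $\pi$.

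**Curved cells.** Fix an integer $r\ge1$. A *tube* $A$ is specified by integers $m,q\in\{1,\dots,N\}$ and by polynomials $p_1,\dots,p_m$ of degree at most $r$ with integer coefficients in $[-N,N]$. It is the set
$$
A=\bigcup_{i=1}^m\Big\{(u,v)\in\big(\tfrac{i-1}m,\tfrac im\big]\times[0,1]:\ |qv-p_i(mu-i+1)|\le r+1\Big\}.
$$
Given coordinates $u_1<\dots<u_N$ and $v_1<\dots<v_N$, the observed and expected counts are
$$
o_A=\#\{a:(u_a,v_{\pi(a)})\in A\},\qquad e_A=\frac1N\#\{(a,b):(u_a,v_b)\in A\}.
$$
The score is $t_A=(o_A-e_A)^2/\{2(o_A+e_A)\}$ if $o_A>e_A$, and zero otherwise.

**The regularized statistics.** A tube is charged for the extent to which each piece fails to continue the preceding one. Put $p_0=0$, and let $d_{il}$ be the coefficient of $t^l$ in $p_i(t)-p_{i-1}(t+1)$. With $\ell(z)=\log3+2\log(1+|z|)$, define
$$
\operatorname{pen}(A)=\ell(m)+\ell(q)+\sum_{i=1}^m\sum_{l=0}^r\ell(d_{il}),\qquad M=\max_A\{t_A-\operatorname{pen}(A)\}.
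$$
We write $M^{\rm rank}$ when $u_a=v_a=a/N$, and $M^{\rm data}$ when $u_a,v_a$ are the order statistics. The first statistic is distribution-free. Both tests reject at level $\alpha\in(0,1)$ when $M\ge\log(2/\alpha)$.

The penalized maximum follows the regularized scores of Heller et al. (2016). Coding a smooth function by successive corrections goes back to Kolmogorov and Tikhomirov (1959), and underlies the chains of strips of Section 1.2. Here the corrections may have any size, which lets the tube follow the random distortion caused by ranking.

**Theorem 2.1.** *Let $X$ and $Y$ have continuous marginals.*

1. *Under independence, both statistics satisfy $\Pr(M\ge x)\le2e^{-x}$ for all $N$ and all $x>0$.*
2. *The test based on $M^{\rm rank}$ is consistent against every dependent distribution.*

A proof is given in Appendix A. An exact null table can only increase the power of the rank test.

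### 2.1 The detection thresholds

Fix $s>1$ and $L\ge8$, and put $\bar s=\lceil s\rceil-1$. Let $\mathcal F_s$ consist of the functions $f:[0,1]\to\mathbb R$ whose derivatives of orders $0,\dots,\bar s$ are bounded by $L$, and for which
$$
|f^{(\bar s)}(x)-f^{(\bar s)}(x')|\le L|x-x'|^{s-\bar s},\qquad |f'|\ge1/L .
$$
Let $P_0$ be the uniform distribution on $[0,1]^2$. The class $\mathcal P(\mathcal F_s,k,\sigma)$ consists of the distributions
$$
P=\Big(1-\frac kN\Big)P_0+\frac kN\,\mu ,
$$
where $\mu$ is a distribution on $[0,1]^2$ with continuous marginals such that
$$
\mu\{(x,y):|y-f(x)|\le\sigma\}\ge1/L\quad\text{for some }f\in\mathcal F_s .
$$
We call the observations drawn from $\mu$ *planted*. Throughout, $N\to\infty$, $k=k_N=o(N)$, and $\sigma=\sigma_N\to0$. The value $\sigma=0$ is allowed.

Some condition on the slope is needed, because points spread uniformly on a horizontal line create no dependence. The condition concerns only a fraction $1/L$ of $\mu$. For $L$ large enough, a fixed circle, spiral or sine wave therefore qualifies through any one of its oblique arcs.

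The *minimum power* of a test is the infimum of its power over the class. Put
$$
k_{\rm data}=\max\big\{(N\sigma^{1-1/s})^{1/2},\,N^{1/(s+1)}\big\},\qquad
k_{\rm rank}=\max\big\{k_{\rm data},\,N^{s/(4s-2)}\big\}.
$$

**Theorem 2.2.** *Consider the class $\mathcal P(\mathcal F_s,k,\sigma)$, with $s>1$, $k=o(N)$ and $\sigma\to0$.*

1. *Suppose $s\le r+1$. For every $\beta>0$ there is $C_0=C_0(s,r,L,\beta)$ such that, if $k\ge C_0k_{\rm rank}$, the test based on $M^{\rm rank}$ has minimum power at least $1-\beta-o(1)$. The same holds for $M^{\rm data}$ if $k\ge C_0k_{\rm data}$.*
2. *There is $c_0=c_0(s)>0$ such that, if $k\le c_0k_{\rm data}$, every test with level $\alpha$ at $P_0$ has minimum power at most $\alpha+o(1)$. If $k\le c_0k_{\rm rank}$, the same holds for every level $\alpha$ rank test.*

The two items are proved in Appendices B and C. The lower bounds use only the usual functional model, in which a planted point has uniform $X$ and $Y=f(X)$, with or without uniform noise.

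The inequality $s/(4s-2)>1/(s+1)$ is equivalent to $(s-1)(s-2)>0$. Therefore
$$
\frac{k_{\rm rank}}{k_{\rm data}}\to\infty\quad\text{if and only if}\quad s>2\ \text{ and }\ \sigma=o\big(N^{-s/(2s-1)}\big).
$$

**Remark 2.1.** The three terms have a simple interpretation. A tube with $m$ pieces can follow the curve to within $w=m^{-s}$. It costs a penalty of order $m$ and holds about $Nw$ background points, so detection needs $k^2\gtrsim Nwm$. Increasing $m$ helps until $w$ reaches one of three limits:

- the noise level $\sigma$;
- the width $m/N$, at which a piece holds one background point;
- the fluctuation $(Nm)^{-1/2}$ of the normalized ranks within one piece.

The overall error $N^{-1/2}$ of the normalized ranks is not a limit. For $s=2$ and $\sigma=0$, the rank test uses tubes of width $N^{-2/3}$.

Let $\mathcal F_{\rm pol}$ consist of the polynomials of degree at most $r$ with $|f|\le L$ and $|f'|\ge1/L$ on $[0,1]$. The same statistic is optimal for this class.

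**Theorem 2.3.** *For the class $\mathcal P(\mathcal F_{\rm pol},k,0)$ with $k=o(N)$, the statements of Theorem 2.2 about rank tests hold with $k_{\rm rank}=(N\log N)^{1/4}$. On the data, there is a test of level zero whose minimum power tends to one whenever $k\to\infty$.*

See Appendix D for the proof.

### 2.2 Unknown marginals

The advantage of $M^{\rm data}$ depends on the curve being smooth in the scale of measurement. Enlarge either class by including the law of $(\phi(X),\chi(Y))$ for all increasing homeomorphisms $\phi,\chi$ of $[0,1]$. The minimum power of a rank test does not change, and no other test now has a better threshold.

**Theorem 2.4.** *In the setting of Theorem 2.2 or 2.3, let $k\le c_0k_{\rm rank}$. Every test that has level $\alpha$ under all independent distributions with continuous marginals has minimum power at most $\alpha+o(1)$ over the enlarged class.*

This follows from our rank lower bounds and the Ramsey reduction of Diakonikolas, Kane and Nikishkin (2015) and Diakonikolas, Kane and Liu (2023). Appendix E gives the details for continuous distributions.

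## 3 A polynomial-time algorithm

There are exponentially many tubes. However, $o_A$ and $Ne_A$ are sums of integer contributions from the pieces, and the penalty links only neighboring pieces.

Fix $m$ and $q$. Let $D_i(p,o,n)$ be the smallest penalty of $i$ initial pieces that end with $p_i=p$, contain $o$ observations, and contain $n$ pairs $(u_a,v_b)$. Let $o_i(p)$ and $n_i(p)$ be the contributions of piece $i$. Then
$$
D_i(p,o,n)=\min_{p'}\Big\{D_{i-1}\big(p',o-o_i(p),n-n_i(p)\big)+\sum_{l=0}^r\ell(d_l)\Big\},
$$
where the $d_l$ are the coefficients of $p(t)-p'(t+1)$. The recursion starts from $D_0(0,0,0)=\ell(m)+\ell(q)$, with all other initial values infinite.

The score depends only on $(o,n)$, so $M$ is obtained from the final tables. There are $(2N+1)^{r+1}$ polynomials, $O(N^3)$ pairs $(o,n)$, and $N^2$ pairs $(m,q)$. For fixed $r$, both statistics are therefore computable in polynomial time.

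## 4 Discussion

In the model studied here, the cost of being distribution-free changes character at bounded curvature. Up to that smoothness, describing the distortion of the ranks costs no more than describing the curve. Beyond it, and at low noise, the distortion dominates, and no rank statistic can remove the loss.

The results concern orders of magnitude. We have not found sharp constants or run simulations, and the exact algorithm has a large exponent. Curves with $s\le1$, relationships whose number of branches grows with $N$, and surfaces in higher dimensions are not covered.

## Appendix A. Proof of Theorem 2.1

We use Proposition 1.1 of Chatterjee (2007). If $\pi$ is a uniform permutation and $Z=\sum_a c_{a\pi(a)}$ with $c_{ab}\in[0,1]$, then
$$
\Pr(|Z-EZ|\ge x)\le2\exp\{-x^2/(4EZ+2x)\}.\tag{A.1}
$$

Condition on the order statistics. Since $2(o_A+e_A)=4e_A+2(o_A-e_A)$, this gives $\Pr(t_A\ge x)\le2e^{-x}$ under independence. The integers $m,q,d_{il}$ determine the tube, and $\sum_{z\in\mathbb Z}e^{-\ell(z)}<1$. Hence $\sum_Ae^{-\operatorname{pen}(A)}\le1$, and a union bound proves item 1.

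If $X$ and $Y$ are dependent, their copula gives mass greater than $m^{-2}$ to some cell $(i,j)$ of some regular $m\times m$ grid. This cell is a tube: take $q=2(r+1)m$, $p_i\equiv(2j-1)(r+1)$, and all other pieces equal to $-(r+2)$. Its penalty is fixed. By the Glivenko–Cantelli theorem, $t_A/N$ has a positive limit almost surely. This proves item 2. ∎

## Appendix B. Proof of item 1 of Theorem 2.2

Here $C$ denotes constants that depend only on $s,r,L$. All $o(1)$ terms are uniform over the class.

**Lemma B.1.** *Let the integers $m\to\infty$ and the numbers $w$ satisfy*
$$
\max\{\sigma,k/N\}\le w=o(1/m),\qquad Nw\ge\max\{m,\log^2N\},\qquad k^2/(Nw)\to\infty .
$$
*For $M^{\rm rank}$, assume also that $w\ge(Nm)^{-1/2}$. Suppose either that $f\in\mathcal F_s$ with $s\le r+1$ and $w\ge m^{-s}$, or that $f\in\mathcal F_{\rm pol}$. Then for every $\beta>0$ there is $C_\beta$ such that, with probability at least $1-\beta-o(1)$,*
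$$
M\ge\frac{k^2}{C_\beta Nw}-C_\beta\{m+\log(1/w)\}.
$$

*Proof.* Generate $N$ points from $P_0$, and replace each independently, with probability $k/N$, by a draw from $\mu$. Let $K$ be the number replaced.

For $M^{\rm rank}$, let $\xi$ and $\eta$ be the two marginal empirical distribution functions *before* replacement, minus their expectations. They are independent of the planted points, and
$$
E\{\xi(x)-\xi(x')\}^2\le|x-x'|/N,\qquad E\{\eta(y)-\eta(y')\}^2\le|y-y'|/N.\tag{B.1}
$$
For $M^{\rm data}$, put $\xi=\eta=0$. In both cases an observation $(x,y)$ receives coordinates $(u,v)$ with
$$
|u-x-\xi(x)|\le K/N,\qquad |v-y-\eta(y)|\le K/N.\tag{B.2}
$$
The assumptions imply $k\to\infty$ and $m=o(\sqrt N)$. So, with probability $1-o(1)$, we have $K\le2k$ and $\|\xi\|_\infty,\|\eta\|_\infty\le1/(2m)$, and at least $k/(2L)$ planted points satisfy $|y-f(x)|\le\sigma$. We work on this event.

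*Step 1: polynomial pieces.* Put $x_i=(i-1)/m$. Let $f_i$ be the Taylor polynomial of $f$ of degree $\bar s$ at $x_i$, or $f$ itself in the polynomial case. Within distance $2/m$ of $x_i$,
$$
|f-f_i|\le Cw\ \text{ on }[0,1],\qquad |f_i-f_{i-1}|\le Cw.\tag{B.3}
$$
The second bound holds on $[x_{i-1},x_i]$ by the first. It extends to the larger interval by equivalence of norms on polynomials of degree at most $r$. Also $|f_i|,|f_i'|\le C$ on $[-1,2]$. Define
$$
\xi_i=\xi(x_i),\qquad\eta_i=\eta(f(x_i)),\qquad Q_i(u)=f_i(u-\xi_i)+\eta_i .
$$

*Step 2: a tube that holds many planted points.* Let $B\ge1$ be a constant. Call a planted point $(x,y)$ *good* if $|y-f(x)|\le\sigma$ and
$$
|\xi(x)-\xi_i|+|\eta(y)-\eta_i|\le Bw
$$
for each of the at most five indices $i$ with $|x-x_i|\le2/m$. By (B.1) and Chebyshev's inequality, a point that meets the first condition fails the second with probability at most $C/B^2$. By Markov's inequality, there are at least $k/(4L)$ good points, except with probability $C/B^2+o(1)$.

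Take a good point, and let $i$ be such that $u\in(x_i,x_i+1/m]$. Then $|x-x_i|\le2/m$ by (B.2), and
$$
|v-Q_i(u)|\le|v-y-\eta_i|+|y-f_i(x)|+|f_i(x)-f_i(u-\xi_i)|\le C_1Bw
$$
for a constant $C_1\ge1$. Put $q=\lfloor1/(C_1Bw)\rfloor$. Obtain $p_i$ by rounding the coefficients of $t\mapsto qQ_i(x_i+t/m)$ to the nearest integers.

The coefficients are $O(q)=o(N)$, so they define a tube $A$. Rounding changes each polynomial by at most $(r+1)/2$ on $[0,1]$. Hence $A$ contains every good point.

*Step 3: the penalty.* We have $|d_{1l}|\le Cq$. For $i\ge2$, (B.3) and equivalence of norms give
$$
|d_{il}|\le C+C\big(|\xi_i-\xi_{i-1}|+|\eta_i-\eta_{i-1}|\big)/w .
$$
By (B.1), the right side has expectation at most $C$. Thus $\operatorname{pen}(A)\le CB\{m+\log(1/w)\}$, except with probability $1/B+o(1)$.

*Step 4: the score.* Consider the array of pairs $(a,b)$ with $(u_a,v_b)\in A$.

A vertical section of $A$ is an interval of length at most $CBw$. Each column of the array therefore has at most $CBNw=o(N)$ entries, and $e_A\le CBNw$. Every point of $A$ satisfies $|v-f(u)|=o(1)$. Since $|f'|\ge1/L$, a horizontal section lies in an interval of length $o(1)$, so each row has $o(N)$ entries.

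For ranks these counts are deterministic. For the data they hold with probability $1-o(1)$. Indeed, $K\le2Nw$, and a Chernoff bound applies simultaneously to the background counts in the $q$ intervals of length $1/q$ on each axis, because $N/q\ge\log^2N$.

Now condition on everything except the pairing of the background $X$'s with the background $Y$'s. The tube is then fixed, and the pairing is uniform. Deleting the $K$ planted rows and columns removes $o(kN)$ entries. So the conditional mean of the background count in $A$ lies between $e_A-o(k)$ and $2e_A$.

By (A.1) and $k^2/(Nw)\to\infty$, this count is at least $e_A-k/(8L)$ with probability $1-o(1)$. Then $o_A-e_A\ge k/(8L)$. Since $k\le Nw$, we get $t_A\ge k^2/(CBNw)$. Choosing $B$ large in terms of $\beta$ completes the proof. ∎

To prove item 1 for ranks, put
$$
m_*=\min\{\sigma^{-1/s},N^{1/(s+1)},N^{1/(2s-1)}\},\qquad m=\lfloor\min\{m_*,(N/k)^{1/s}\}\rfloor,\qquad w=m^{-s}.
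$$
Then $m\to\infty$ and $k_{\rm rank}^2=Nm_*^{1-s}$. If $k\ge C_0k_{\rm rank}$ with $C_0\ge1$, then
$$
\frac{k^2}{Nwm}\ge2^{1-s}\min\Big\{\Big(\frac k{k_{\rm rank}}\Big)^2,\Big(\frac{k^{s+1}}N\Big)^{1/s}\Big\}\ge2^{1-s}C_0 .
$$
All conditions of Lemma B.1 hold, and $\log(1/w)\le sm$. For $C_0$ large, the lemma gives $M^{\rm rank}\ge m\to\infty$ with probability at least $1-\beta-o(1)$. For $M^{\rm data}$, omit the third term of $m_*$. ∎

## Appendix C. Proof of item 2 of Theorem 2.2

We draw $f$ at random from $\mathcal F_s$ and write $\mathbb P_1$ for the resulting law of the sample. Put $\mathbb P_0=P_0^N$. It suffices to show that these laws, or the laws they induce on $\pi$, have total variation distance tending to zero.

We treat the three terms of $k_{\rm rank}$ separately, and for each $N$ use the largest. Constants now depend only on $s$.

### C.1 A random curve

Fix $s_-,s_+$ and $\gamma$ with
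$$
1<s_-<s<s_+<1/\gamma<2s_--1 .
$$
This is possible because $s>1$. For a real parameter $m\to\infty$, put
$$
\lambda(h)=m^{-s}\min\{(mh)^{s_-},(mh)^{s_+}\}.
$$
Let $\psi$ be a smooth function that equals one on $[-1,1]$ and vanishes outside $(-2,2)$. With independent coefficients uniform on $[-\frac12,\frac12]$, define
$$
f(x)=\frac{1+x}4+\tau\sum_{h=1,\frac12,\frac14,\dots}\lambda(h)\sum_{i=0}^{1/h}\Big\{\zeta_{h,i}+\zeta'_{h,i}\Big(\frac xh-i\Big)\Big\}\psi\Big(\frac xh-i\Big).
$$
The sum over $i$ has Hölder norm of order $s$ at most $Ch^{-s}$, and $\sum_h\lambda(h)h^{-s}\le C$ uniformly in $m$. For a small constant $\tau>0$, every realization therefore satisfies
$$
f\in\mathcal F_s,\qquad \tfrac18\le f\le\tfrac58,\qquad f'\ge\tfrac18 .
$$
A planted point is $(U,f(U)+\sigma'Z)$. Here $U$ and $Z$ are independent and uniform on $[0,1]$ and $[-\frac12,\frac12]$, and $\sigma'\in\{0,\sigma\}$.

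The next lemma is a form of local nondeterminism (Berman, 1973). The use of an unpredictable path in a detection lower bound follows Arias-Castro et al. (2008).

For $x_1<\dots<x_j$ in $[0,1]$, define the *gaps* by $g_t=x_t-x_{t-1}$ for $t\ge2$, and by the convention $g_0=g_1=1$.

**Lemma C.1.** *Put $Y_0=0$ and $Y_t=f(x_t)+\sigma'Z_t$, with independent noise variables $Z_t$. For every $J\subset\{1,\dots,j\}$, the vector $(Y_t-Y_{t-1})_{t\in J}$ has a density bounded by*
$$
\prod_{t\in J}\frac C{\max\{\sigma',\lambda_t\}},\qquad\text{where }\ \lambda_t=\lambda(g_t)\max\{1,g_{t-1}/g_t\}^{s_--1}.
$$

*Proof.* The $Y_t$ are affine functions of the variables $\zeta,\zeta',Z$. We first find, for each $t$, a unit direction in these variables that leaves $Y_1,\dots,Y_{t-1}$ fixed and moves $Y_t$ at rate at least $c\max\{\sigma',\lambda_t\}$. We take the best of three choices.

- The coordinate $Z_t$ gives rate $\sigma'$.
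- Take a dyadic $h\in(g_t/8,g_t/4]$ and $i$ with $|x_t/h-i|\le\frac12$. The function $\psi(x/h-i)$ equals one at $x_t$ and vanishes at all earlier points. This gives rate $\tau\lambda(h)\ge c\lambda(g_t)$. That is at least $c'\lambda_t$ unless $g_t\le g_{t-1}/16$.
- If $g_t\le g_{t-1}/16$, take a dyadic $h\in(g_{t-1}/8,g_{t-1}/4]$ and $i$ with $|x_{t-1}/h-i|\le\frac12$. The function $h^{-1}(x-x_{t-1})\psi(x/h-i)$ corresponds to a vector $(\zeta_{h,i},\zeta'_{h,i})$ of norm at most $2$. It vanishes at $x_1,\dots,x_{t-1}$ and equals $g_t/h$ at $x_t$. The rate is at least $c\lambda(g_{t-1})g_t/g_{t-1}\ge c\lambda_t$, because $\lambda(h)h^{-s_-}$ is nondecreasing.

Condition on all variables except the finitely many used by these directions. Up to a constant vector, the increments indexed by $J$ are then $G\zeta$, where $G$ is a matrix and $\zeta$ is uniform on a unit cube. The row indexed by $t$ is at distance at least $c\max\{\sigma',\lambda_t\}$ from the span of the earlier rows. Hence
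$$
\det(GG^\top)^{1/2}\ge\prod_{t\in J}c\max\{\sigma',\lambda_t\}.
$$
The density of $G\zeta$ is the volume of a section of the cube, divided by this determinant. Ball (1989) proved that a central section of codimension $n$ of a unit cube has volume at most $2^{n/2}$. By the Brunn–Minkowski inequality, parallel sections are no larger. ∎

### C.2 Two elementary bounds

Let $\Lambda$ be the likelihood ratio of the observations under $\mathbb P_1$ relative to $\mathbb P_0$. Let $V$ be any random element defined jointly with them under $\mathbb P_1$. By Jensen's inequality, the Hellinger affinity satisfies
$$
\mathbb E_0\Lambda^{1/2}=\mathbb E_1\Lambda^{-1/2}\ge\mathbb E_1\{\mathbb E_1(\Lambda\mid V)\}^{-1/2}.
$$
Thus the total variation distance tends to zero if
$$
\mathbb E_1(\Lambda\mid V)\le1+o_P(1).\tag{C.1}
$$

Let $I$ be the set of planted indices. Under $\mathbb P_1$, the $X$'s are independent, uniform, and independent of $I$. For a nonnegative function $F$ of $j$ ordered points,
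$$
E\sum_{S\subset I,\ |S|=j}F(X_S)\le k^j\int_{0<x_1<\dots<x_j<1}F(x)\,dx.\tag{C.2}
$$

### C.3 The noise term

Condition on the $X$'s. For a set $S$ of indices, let $\rho_S$ be the joint density of $(f(X_i)+\sigma'Z_i)_{i\in S}$, with $\rho_\emptyset=1$. Then $\Lambda=E_{I'}\rho_{I'}(Y_{I'})$, where $I'$ is an independent copy of $I$. Integrating out the coordinates outside $I\cap I'$ gives
$$
\mathbb E_1(\Lambda\mid I,X)=E_{I'}\int\rho_{I\cap I'}^2\le1+R,\qquad R=\sum_{\emptyset\ne S\subset I}(k/N)^{|S|}\|\rho_S\|_\infty.\tag{C.3}
$$

Suppose $\sigma>0$ and $k\le c_0(N\sigma^{1-1/s})^{1/2}$. Take $\sigma'=\sigma$ and $m=\sigma^{-1/s}$, so that $\theta=k^2m^{s-1}/N\le c_0^2$. Since $s_->1$,
$$
\int_0^1\frac{dg}{\max\{\sigma,\lambda(g)\}}\le Cm^{s-1}.
$$
Passing to increments has Jacobian one, so Lemma C.1 bounds $\|\rho_S\|_\infty$. With (C.2) and $\lambda(1)=m^{s_--s}$, we obtain
$$
ER\le\frac{Ck^2}{N\lambda(1)}\sum_{j\ge1}(C\theta)^{j-1}\le Cm^{1-s_-}\to0\tag{C.4}
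$$
for $c_0$ small. This proves (C.1).

### C.4 The term $N^{1/(s+1)}$

Take $\sigma'=0$ and $m=N^{1/(s+1)}$, and suppose $\delta=k/m\le c_0$. The first moment bound now diverges because of very close planted points. We use a fractional moment for those points and a first moment for the others.

Stretch the $x$-axis by the factor $m$, so that $\delta$ replaces $k$ in (C.2). Write $z_t=mg_t$, and note that $z_1=m$. Since $(k/N)m^s=\delta$, Lemma C.1 bounds the term of $S$ in (C.3) by
$$
W(S)=\prod_{t=1}^{|S|}\Big[C\delta\,\max\{z_t^{-s_-},z_t^{-s_+}\}\,\min\{1,z_t/z_{t-1}\}^{s_--1}\Big].
$$

Call a gap *short* if $z_t<1$, and *long* otherwise. Call a point of $S$ *tight* if it is an endpoint of a short gap. If a run $z_a,\dots,z_b$ of long gaps is followed by a short gap, telescoping from the largest gap of the run gives
$$
\prod_{t=a+1}^{b+1}\min\{1,z_t/z_{t-1}\}^{s_--1}\le\Big(\max_{a\le t\le b}z_t\Big)^{1-s_-}.\tag{C.5}
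$$
Different maximal runs use different factors. We bound all remaining minima by one.

For $S_0\subset I$, let $R(S_0)$ be the sum of $W(S)$ over the nonempty $S\subset I$ whose set of tight points is $S_0$. Since $\int_1^\infty z^{-s_-}dz<\infty$,
$$
ER(\emptyset)\le\delta m\cdot C\delta m^{-s_-}\sum_{n\ge0}(C\delta^2)^n\to0.\tag{C.6}
$$

Now fix a nonempty index set $S_0$. Condition on $S_0\subset I$ and on its positions $y_1<\dots<y_p$. The other indices keep their distribution, so (C.2) applies to $S\setminus S_0$. After (C.5), the resulting sum of integrals is bounded by a product with four kinds of factors.

- *Up to $y_1$.* There is a run of long gaps that begins with $z_1=m$ and is followed by a short gap. It contributes at most $C\delta m^{1-2s_-}\sum_{n\ge0}(C\delta^2)^n\le C'\delta m^{1-2s_-}$.

- *Between consecutive tight points at distance $d<1$.* There is a single short gap, which contributes at most $C\delta d^{-s_+}$.

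- *Between consecutive tight points at distance $d\ge1$.* There is a run of $n\ge1$ long gaps, followed by a short gap. Its largest gap is at least $d/n$. Choosing which gap is largest and integrating over the other $n-1$ bounds the contribution by
$$
\sum_{n\ge1}(C\delta)^n\delta^{n-1}\,n\,(d/n)^{1-2s_-}(s_--1)^{1-n}\le C'\delta d^{1-2s_-}.
$$

- *After $y_p$.* A possibly empty run of long gaps contributes at most $\sum_{n\ge0}(C\delta^2)^n\le2$.

Put $\kappa(d)=d^{-s_+}$ for $d<1$, and $\kappa(d)=d^{1-2s_-}$ for $d\ge1$. We have shown that
$$
E\{R(S_0)\mid S_0\subset I,\ y_1,\dots,y_p\}\le C\delta m^{1-2s_-}\prod_{i=2}^pC\delta\,\kappa(y_i-y_{i-1}).
$$
The choice of $\gamma$ makes $\int_0^\infty\kappa^\gamma$ finite. Apply the subadditivity of $x\mapsto x^\gamma$, then the conditional Jensen inequality, and then (C.2) for $S_0$. For $c_0$ small, this gives
$$
E\Big\{\sum_{\emptyset\ne S_0\subset I}R(S_0)\Big\}^\gamma\le\delta m\,(C\delta m^{1-2s_-})^\gamma\sum_{p\ge2}(C\delta^{1+\gamma})^{p-1}\le Cm^{1-\gamma(2s_--1)}\to0 .
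$$
Together with (C.6), this shows that $R\to0$ in probability, which proves (C.1).

### C.5 The rank term

Take $\sigma'=0$ and $m=N^{1/(2s-1)}$. Suppose $k\le c_0N^{s/(4s-2)}$, so that again $\theta=k^2m^{s-1}/N\le c_0^2$.

Index the observations by their $X$-ranks. The set $I$ is independent of the order statistics of the $X$'s. Let $\Gamma=\{(a,\pi(a)):a\in I\}$ and $K=|I|$.

Permuting the background $Y$'s changes neither $\Gamma$ nor the law of the sample. Hence, given $\Gamma$, the permutation $\pi$ is uniform among those whose graph contains $\Gamma$. Writing $(N)_K=N(N-1)\cdots(N-K+1)$, its conditional likelihood ratio is
$$
\Lambda_\Gamma=(N)_K\,1\{\Gamma\subset\pi\}.
$$

Put $K_N=(k+1)^{1/2}N^{1/4}$. Since $k=o(\sqrt N)$, we have $\Pr(K>K_N)\to0$ and $K_N^2/N\to0$. We may therefore condition $\mathbb P_1$ on $K\le K_N$. If $\Gamma,\Gamma'$ have sizes $K,K'\le K_N$ and share $j$ pairs, then
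$$
\mathbb E_0\Lambda_\Gamma\Lambda_{\Gamma'}\le\frac{(N)_K(N)_{K'}}{(N)_{K+K'-j}}\le N^j\Big(1-\frac{2K_N}N\Big)^{-K_N}=\{1+o(1)\}N^j .
$$
Let $\Gamma'$ come from an independent, unconditioned copy of the whole experiment, including the curve. The likelihood ratio $\Lambda$ of $\pi$ then satisfies
$$
\mathbb E_1(\Lambda\mid\Gamma)\le\{1+o(1)\}(1+R),\qquad R=\sum_{\emptyset\ne S\subset\Gamma}N^{|S|}\Pr(S\subset\Gamma',\,K'\le K_N).\tag{C.7}
$$

Fix $S=\{(a_t,b_t):t\le j\}$ with $a_1<\dots<a_j$. In the copy, all $a_t$ are planted with probability $(k/N)^j$. Condition on a planted set $I'$ that contains them and has size $K'\le K_N$. Condition also on the order statistics, and let $x_t$ be the one of rank $a_t$.

Because $f$ is increasing, the $Y$-rank of observation $a_t$ equals $|I'\cap[1,a_t]|$ plus the number of background $Y$'s below $f(x_t)$. So the event $S\subset\Gamma'$ prescribes the numbers $n_1,\dots,n_{j+1}$ of background $Y$'s in consecutive intervals of lengths
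$$
\Delta_1=f(x_1),\qquad\Delta_t=f(x_t)-f(x_{t-1})\ \ (2\le t\le j),\qquad\Delta_{j+1}=1-f(x_j)\ge\tfrac38 .
$$
These numbers do not depend on $f$. If one of them is negative, the event is impossible.

Put $n=N-K'\ge N/2$, and write $\wp(v,i)=e^{-v}v^i/i!$. We use the bounds $\wp(v,i)\le v^{-1/2}$ and $\wp(n,n)\ge1/(e\sqrt n)$. Given $f$, the multinomial probability of the prescribed counts is
$$
\frac{\prod_{t=1}^{j+1}\wp(n\Delta_t,n_t)}{\wp(n,n)}\le C\prod_{t=1}^j\wp(n\Delta_t,n_t).\tag{C.8}
$$

If $g_t<1/m$, we use $\Delta_t\ge g_t/8$ to bound factor $t$ by $C(Ng_t)^{-1/2}$. We integrate the other factors against the joint density of their $\Delta_t$, using Lemma C.1 and $\int_0^\infty\wp(n\Delta,i)\,d\Delta=1/n$. The average of (C.8) over $f$ is thus at most $\prod_tC/\nu(g_t)$, where
$$
\nu(g)=\begin{cases}(Ng)^{1/2},&g<1/m,\\ N\lambda(g),&g\ge1/m.\end{cases}
$$

This bound does not involve the $b_t$. Hence the term of $S$ in (C.7) is at most $k^jE\prod_tC/\nu(g_t)$, where the expectation is over the order statistics. Our choice of $m$ gives
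$$
\int_0^1\frac{dg}{\nu(g)}\le\frac2{\sqrt{Nm}}+\frac{Cm^{s-1}}N\le\frac{C'm^{s-1}}N .
$$
Since $I$ is independent of the order statistics, (C.2) applies. Before conditioning on $K\le K_N$, it yields
$$
ER\le\frac{Ck^2}{N\lambda(1)}\sum_{j\ge1}(C\theta)^{j-1}\le Cm^{1-s_-}\to0 .
$$
The conditioning multiplies this bound by $1+o(1)$. So (C.1) holds for $\pi$, and the proof is complete. ∎

## Appendix D. Proof of Theorem 2.3

*Upper bound.* If $k\le(N/\log N)^{1/2}$, apply Lemma B.1 with $m=\lceil\log N\rceil$ and $w=(N\log N)^{-1/2}$. For $k\ge C_0(N\log N)^{1/4}$ it gives
$$
M^{\rm rank}\ge(C_0^2/C_\beta-3C_\beta)\log N,
$$
which diverges when $C_0$ is large. For larger $k$, use Theorem 2.2 with $s=2$, since $\mathcal F_{\rm pol}\subset\mathcal F_2$ after enlarging $L$.

*Lower bound.* Repeat Appendix C.5 with the random line $f(x)=(1+x+\zeta)/4$, where $\zeta$ is uniform on $[-\frac12,\frac12]$. In (C.8), bound every factor with $t\ge2$ by $C(Ng_t)^{-1/2}$. The first factor has mean at most $C/N$.

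For any $b>0$, we have $1\{g_2+\dots+g_j\le1\}\le e^{b(1-g_2-\dots-g_j)}$. Therefore
$$
ER\le\frac{Ck^2}Ne^b\sum_{j\ge1}\Big(\frac{Ck^2}{\sqrt N}\int_0^\infty\frac{e^{-bg}}{\sqrt g}\,dg\Big)^{j-1}\le\frac{Ck^2}Ne^b\sum_{j\ge1}\Big(\frac{C'k^2}{\sqrt{Nb}}\Big)^{j-1}.
$$
Take $b=\frac14\log N$. If $k\le c_0(N\log N)^{1/4}$ with $c_0$ small, the right side is $O(N^{-1/4}\sqrt{\log N})$, which proves (C.1).

*The test on the data.* Reject if some $r+2$ observations lie on the graph of a polynomial of degree at most $r$. Under independence with continuous marginals, this has probability zero. Under the alternative, its probability tends to one uniformly when $k\to\infty$. ∎

## Appendix E. Proof of Theorem 2.4

Fix $N$, a test $\Psi$, and $\delta>0$. Let $\mathbb P_0,\mathbb P_1$ be the laws from Appendix C or D. Let $d_N\to0$ be the total variation distance between the laws they induce on $\pi$. By exchangeability, this is also the distance between the laws of the pair of rank vectors.

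Divide $[0,1]$ into $J$ equal intervals. Choose $J$ so that, under both laws and with probability at least $1-\delta$, no two $X$'s and no two $Y$'s share an interval.

Also divide $[0,1]$ into $H$ equal intervals. Two $N$-subsets of these intervals and two rank vectors determine a box in $[0,1]^{2N}$. Color each pair of subsets by the list of the $(N!)^2$ averages of $\Psi$ over its boxes, rounded down to multiples of $\delta$.

The number of colors does not depend on $H$. By the product Ramsey theorem (Graham et al., 1990, Section 5.1), for $H$ large there are two families of $J$ intervals such that all pairs of $N$-subsets, one from each family, have the same color. This color defines a function $\Psi_0$ of the ranks, with values in $[0,1]$.

Draw independent uniform points $a_1<\dots<a_J$, one in each interval of the first family. Let $\varepsilon>0$ be small. Put $\phi(x)=a_i+\varepsilon x$ when $x$ lies in the $i$th of the $J$ equal intervals, at distance at least $\varepsilon$ from its ends. Interpolate linearly, with $\phi(0)=0$ and $\phi(1)=1$. This is an increasing homeomorphism if $a_J<1-\varepsilon$; otherwise use the identity. Construct $\chi$ independently from the second family.

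Fix a sample whose coordinates lie in the interiors of distinct intervals on each axis. As $\varepsilon\to0$, the law of its image under $(\phi,\chi)$ converges in total variation to the uniform law on the corresponding box. Thus, under each of $\mathbb P_0$ and $\mathbb P_1$, the limiting average rejection probability is within $2\delta$ of the mean of $\Psi_0$.

For some $\varepsilon$ and some realization of $(\phi,\chi)$, the rejection probability under the transformed $\mathbb P_1$ therefore exceeds that under the transformed $\mathbb P_0$ by at most $d_N+5\delta$. The transformed $P_0$ has independent coordinates and continuous marginals. Hence the minimum power is at most $\alpha+d_N+5\delta$. Since $\delta$ is arbitrary, the theorem follows. ∎
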